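# A Near-Quadratic Formulation for Clique Partitioning That Nearly Matches the Set-Partitioning Bound When No Weight Is Near Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard integer linear programming (ILP) formulation of the clique partitioning problem has $\Theta(n^3)$ constraints. We show that this size is not needed to obtain its linear programming (LP) bound approximately, provided that the weights are bounded away from zero. For every fixed $\varepsilon>0$ we construct an exact formulation with $O(n^2\log^5 n)$ variables, constraints, and nonzeros, which depends only on $n$ and $\varepsilon$. If all weights have absolute value in $[\varepsilon,1]$, its lower bound on the disagreements is at least $1-\varepsilon$ times that of the exponential-size set-partitioning relaxation, which dominates the standard one. Each weight of smaller absolute value adds an error of at most $\varepsilon$. For unweighted correlation clustering on complete graphs, this gives integrality gap below $1.49$, whereas the gap of the cubic formulation is asymptotically at least $2$. The size is optimal up to logarithmic factors. The hidden constant is enormous, so the result is theoretical.

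## 1 Introduction

Let $V=\{1,\dots,n\}$, let $E$ be the set of all pairs of vertices, and let $c\in[-1,1]^E$. The *clique partitioning problem* (CPP) seeks a partition of $V$ with the largest total weight inside its clusters. We encode a partition by $x\in\{0,1\}^E$, where $x_{uv}=1$ means that $u$ and $v$ share a cluster. Maximizing $c\cdot x$ is then equivalent to minimizing the *disagreements*

$$\mathrm{dis}_c(x)=\sum_{e:\,c_e>0}c_e(1-x_e)+\sum_{e:\,c_e<0}|c_e|\,x_e .$$

A useful formulation should be small enough to store and should have a strong LP bound. Earlier work has mostly pursued these goals separately.

**Formulations with fewer constraints.** The formulation of Grötschel and Wakabayashi (1989) has $3\binom n3$ triangle inequalities. Miyauchi, Sonobe, and Sukegawa (2018) showed that $O(nm_{>0})$ of them suffice, where $m_{>0}$ counts the positive weights. Koshimura et al. (2022) and Sukegawa (2026) removed further inequalities, the latter with particular effect for $\pm1$ weights. No deletion rule can be subcubic in the worst case (Proposition 1). For complete unweighted instances, Veldt (2022) obtained constant-factor bounds from the triples violated by the input, which can also be cubic in number. Shihab, Akter, and Sharma (2026) discuss the $O(n^2)$ inequalities that support an LP optimum, but these depend on that optimum. The binary encoding of Berg and Järvisalo (2017) is compact, but to our knowledge has no comparable guarantee on its relaxation.

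**Formulations with stronger bounds.** The set-partitioning relaxation (Mehrotra and Trick 1998), also called the cluster LP, has a variable for every subset of $V$. For $\pm1$ weights, Cao et al. (2024, revised version) bounded its integrality gap by $1.485$, and García-Soriano and Schohn (2026) used it to obtain a $1.387$-approximation. It can be solved approximately by algorithms that first precluster the given instance (Cao et al. 2024; 2025). Among instance-independent LPs of polynomial size, the Sherali–Adams relaxation has gap at most $1.994+\varepsilon$ at size $n^{\mathrm{poly}(1/\varepsilon)}$ (Cohen-Addad, Lee, and Newman 2022). We know of no earlier instance-independent formulation of subcubic size with constant gap.

### 1.1 Our Contribution

Let $\mathrm{Tri}(c)$ and $\mathrm{SP}(c)$ be the minima of $\mathrm{dis}_c$ over the standard LP relaxation and the set-partitioning relaxation. As recalled in Section 3, $\mathrm{SP}(c)\ge \mathrm{Tri}(c)$.

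**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ and every $n\ge2$ there is a linear system $Q$, in $x\in[0,1]^E$ and continuous auxiliary variables, with the following properties.*

1. *It has $O_\varepsilon(n^2\log^5n)$ variables, constraints, and nonzero coefficients.*
2. *A 0-1 vector $x$ extends to a solution of $Q$ if and only if it encodes a partition.*
3. *For every $c\in[-1,1]^E$,*
$$\min_Q\,\mathrm{dis}_c(x)\ \ge\ (1-\varepsilon)\,\mathrm{SP}(c)-\varepsilon\,\bigl|\{e:|c_e|<\varepsilon\}\bigr| .$$

*For fixed $\varepsilon$, a randomized polynomial-time algorithm produces such a system with probability $1-o(1)$.*

The same system serves all weights at once. It is exact for all of them, and only the quality of its LP bound depends on the number of small weights.

We first describe the construction. The system does not know the neighborhoods of the instance, so it records only hashed information about each cluster. It records the colors that the cluster shows inside random samples, and the color of its first vertex inside random buckets.

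We next describe the analysis. We divide the instance into nearly perfect cliques, called atoms, and a remainder whose total degree is proportional to the optimum. The buckets account for isolated wrong pairs at atoms, and the samples handle the remainder.

Atoms come from preclustering (Cohen-Addad et al. 2023). Subsampling of dense problems goes back to Goldreich, Goldwasser, and Ron (1998) and Alon et al. (2003). The hashing draws on min-wise hashing (Broder 1997) and on color coding (Alon, Yuster, and Zwick 1995), which Kaibel, Pashkovich, and Theis (2012) used for extended formulations. Perturbing zero weights follows Miyauchi, Sonobe, and Sukegawa (2018).

## 2 Application Examples

The additive term in Theorem 1 is harmless in two classical applications.

**Example 1 (Correlation clustering).** On complete unweighted graphs (Bansal, Blum, and Chawla 2004), $c\in\{-1,1\}^E$, so the term vanishes. For small $\varepsilon$, the gap of $Q$ is at most $1.485/(1-\varepsilon)<1.49$, and any better bound for the set-partitioning relaxation carries over. The gap of the standard relaxation approaches $2$ on stars (Charikar, Guruswami, and Wirth 2005). The term also vanishes whenever all weights are nonzero and their absolute values have ratio at most $1/\varepsilon$, after scaling the largest to $1$.

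**Example 2 (Consensus clustering).** Suppose that a fraction $\pi_e$ of some given partitions join the pair $e$, and put $c_e=2\pi_e-1$. The average distance from $x$ to these partitions is $\mathrm{dis}_c(x)+\sum_e(1-|c_e|)/2$. Every pair with $|c_e|<\varepsilon$ contributes at least $1/4$ to the last sum. Hence, on every instance, $Q$ retains a fraction $1-4\varepsilon$ of the set-partitioning bound on the average distance.

## 3 ILP Formulation

We write $c(S)=\sum_{e\subseteq S}c_e$ and $c(v,S)=\sum_{w\in S\setminus\{v\}}c_{vw}$. For a function $f$ on vertices, $f(S)$ is its sum over $S$. We set $x_{vv}=1$.

The standard relaxation imposes $x_{uv}+x_{vw}-x_{uw}\le1$ on $x\in[0,1]^E$ for all distinct $u,v,w$. The set-partitioning relaxation is

$$z_S\ge0,\qquad \sum_{S\ni v}z_S=1,\qquad x_{uv}=\sum_{S\supseteq\{u,v\}}z_S .$$

Considering the sets that contain $v$ shows that it implies every triangle inequality. By LP duality, there is $\lambda\in\mathbb R^V$ with

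$$c(S)\le\lambda(S)\quad(S\subseteq V),\qquad \lambda(V)=\sum_{c_e>0}c_e-\mathrm{SP}(c).\tag{1}$$

Singletons give $\lambda_v\ge0$. Let $d_v$ be the number of positive pairs at $v$. Optimality gives $\lambda_v\le d_v$, because $c(S)\le c(S\setminus\{v\})+d_v$.

**Proposition 1.** *(i) A linear system whose projection to $x$ is bounded and contains all partitions has more than $\binom n2$ inequalities. (ii) For $n=3a$ there is a $\pm1$ instance for which every 0-1 program consisting of triangle inequalities and having the correct optimal value uses at least $a\binom{2a}2$ of them.*

*Proof.* (i) The projection has dimension $\binom n2$, and a bounded projection of dimension $d$ requires at least $d+1$ inequalities.

(ii) Let the positive pairs form $K_{a,2a}$. A cluster with $i$ vertices on the small side and $j$ on the large side has weight $(i+j-(i-j)^2)/2\le i$, so the maximum weight is at most $a$. Take a two-edge path centered on the small side, together with a disjoint matching that covers the rest of that side. This point has weight $a+1$ and violates only the triangle inequality of the path. ∎

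### 3.1 Our Formulation

**Constants.** Choose $\delta$ to be a sufficiently small multiple of $\varepsilon^2$, with $1/\delta$ an integer. Put

$$\eta=\delta^4,\qquad \Lambda=\eta^{-2/\eta},\qquad \gamma=\eta\delta/(4\Lambda).$$

Then choose a sufficiently large integer $k$, and after that a sufficiently large integer $b$. We may assume that $n$ is large in terms of these constants, since otherwise the set-partitioning system proves Theorem 1. Put

$$g=\lceil\log_2n\rceil,\qquad R=200g,\qquad \rho=\delta/(Rg),\qquad J=20g/\rho .$$

**Random choices.** A *$p$-random* set contains each vertex independently with probability $p$. All choices below are independent, and families are counted with multiplicity.

- *Colorings:* a family $\mathcal H$ of $10bg$ uniformly random maps $h:V\to[b]$.
- *Samples:* for each rate $p=2^{-j}\in[1/n,1]$, a family of $M=g^2/p^2$ $p$-random sets.
- *Buckets:* for each level $i\ge0$ with $2^i\le n$, a family $\mathcal B_i$ of $R2^i$ sets that are $2^{-i}$-random. Each pair $e$ receives, at each level, a *list* of $J$ uniformly random members of $\mathcal B_i$.

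Besides $0\le x\le1$, the system $Q$ has three groups of constraints. Below, $C(v)$ denotes the cluster of $v$ in a partition.

**Size constraints.** For each power of two $s\le n$ and all $v\neq w$,

$$t^s_{vw}\ge0,\qquad t^s_{vw}\ge x_{vw}-\frac1s\sum_{u\ne v}x_{vu},\qquad \sum_{u\ne w}t^s_{uw}\le s.\tag{2}$$

A partition satisfies these with $t^s_{vw}=x_{vw}$ if $|C(w)|\le s$, and $t^s_{vw}=0$ otherwise.

**Sample constraints.** For each sample $P$, coloring $h$, and *type* $\alpha\subseteq[b]$, introduce nonnegative variables $y^\alpha_v$ and $y^\alpha_{vw}=y^\alpha_{wv}$ for distinct $v,w\in P$. We suppress $P$ and $h$ in the notation. Require

$$\sum_\alpha y^\alpha_v=1,\qquad \sum_\alpha y^\alpha_{vw}=x_{vw},\qquad y^\alpha_{vw}\le y^\alpha_v,\qquad y^\alpha_v=0\ \text{ if }h(v)\notin\alpha,\tag{3}$$

$$\sum_{w\in P:\,h(w)=a}y^\alpha_{vw}\ge y^\alpha_v\qquad\text{for }a\in\alpha\setminus\{h(v)\}.\tag{4}$$

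For a partition, $y^\alpha_v$ indicates that $h(C(v)\cap P)=\alpha$, and $y^\alpha_{vw}=x_{vw}y^\alpha_v$.

**Leader constraints.** For each bucket $B$, vertex $u$, and $w\in B$, require

$$0\le\ell^B_{uw}\le x_{uw},\qquad \ell^B_{uw}\ge x_{uw}-\sum_{w'\in B:\,w'<w}x_{uw'},\qquad \sum_{w'\in B}\ell^B_{uw'}\le1.\tag{5}$$

Put $\bar\ell_u(h,a)=\sum_{w\in B:\,h(w)=a}\ell^B_{uw}$. For each pair $uv$ and each $B$ on one of its lists, introduce variables $r_{ha}\ge0$ for $h\in\mathcal H$ and $a\in[b]$, and require

$$|\bar\ell_u(h,a)-\bar\ell_v(h,a)|\le1-x_{uv},\tag{6}$$

$$r_{ha}\ge\bar\ell_u(h,a)+\bar\ell_v(h,a)-1,\qquad \frac1{|\mathcal H|}\sum_{h,a}r_{ha}\le x_{uv}+\frac2b.\tag{7}$$

For a partition, $\ell^B_{uw}$ indicates that $w$ is the *leader* $\min(C(u)\cap B)$. The variable $r_{ha}$ indicates that both leaders exist and have color $a$. Distinct clusters have distinct leaders, so (7) holds by property (H) below.

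## 4 Properties of the Random Choices

We use Chernoff bounds, including $\Pr[X\ge a]\le(\mathrm e\,\mathbb EX/a)^a$ for binomial $X$ and $a\ge\mathbb EX$. This is at most $2^{-a}$ when $a\ge6\,\mathbb EX$. We also use two standard inequalities.

- *Contraction* (Shalev-Shwartz and Ben-David 2014, Lemma 26.9). For independent uniform signs $\xi_i$, 1-Lipschitz functions $\varphi_i$, and a bounded set $T$ of vectors,
$$\mathbb E\sup_{t\in T}\sum_i\xi_i\varphi_i(t_i)\le\mathbb E\sup_{t\in T}\sum_i\xi_it_i.$$
- *Bounded differences* (McDiarmid 1998, Theorem 3.9). If $f$ depends on $N$ independent Bernoulli($p$) variables and each affects it by at most $1$, then
$$\Pr[f\ge\mathbb Ef+a]\le\exp\bigl(-a^2/(2Np+2a/3)\bigr).$$

**Lemma 1.** *With probability $1-o(1)$, the following hold at every level $i$.*

- (H) *Two distinct vertices have equal colors under at most a fraction $2/b$ of $\mathcal H$.*
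- (B1) *Each vertex lies in at most $2R$ members of $\mathcal B_i$.*
- (B2) *Each set of at least $5\cdot2^i$ vertices is disjoint from at most a fraction $1/20$ of $\mathcal B_i$.*
- (B3) *For every vertex $u$ and every $\mathcal F\subseteq\mathcal B_i$ with $|\mathcal F|\le|\mathcal B_i|/20$, at most $\rho|\mathcal F|$ pairs at $u$ have $J/4$ or more list entries in $\mathcal F$.*

*Proof.* Chernoff bounds give (H) and (B1).

A bucket misses a fixed set of size $5\cdot2^i$ with probability at most $\mathrm e^{-5}<1/120$. Thus (B2) fails for that set with probability at most $2^{-R2^i/20}\le n^{-10\cdot2^i}$. There are at most $n^{5\cdot2^i}$ such sets.

For (B3), one list has $J/4$ entries in $\mathcal F$ with probability at most $(\mathrm e/5)^{J/4}\le2^{-J/5}\le n^{-4/\rho}$. Fix $u$, $i$, and $f=|\mathcal F|\ge1$, and put $t=\lfloor\rho f\rfloor+1$. As $|\mathcal B_i|\le n^2$, the failure probability is at most $n^{2f+t-4t/\rho}\le n^{1-2/\rho}$. Sum over $u,i,f$. ∎

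The next lemma is a subsampling estimate of the kind proved by Alon et al. (2003). We prove the form that we need.

**Lemma 2.** *Suppose that $|c_e|\le1$ and $c(S)\le\lambda(S)$ for all subsets $S$ of a set $T$. If $P\subseteq T$ is $p$-random and $\mu\ge\max\{1,p|T|\}$, then*
$$\mathbb E\max_{U\subseteq P}\bigl(c(U)-p\lambda(U)\bigr)=O(\mu^{5/3}).$$

*Proof.* For $a\in\mathbb R_{\ge0}^T$, let $F(a)$ be the maximum of $\sum_{v<w}c_{vw}z_vz_w-p\sum_v\lambda_vz_v$ over $0\le z\le a$. By multilinearity, the quantity to be bounded is $\mathbb EF(\mathbf 1_P)$, and $F(p\mathbf 1)=0$.

Split $T$ into $\lceil\mu^{1/3}\rceil$ blocks $I$ with $p|I|\le\mu':=\mu^{2/3}+1$. We replace $\mathbf 1_P$ by $p\mathbf 1$ one block at a time.

Consider block $I$, and condition on the entries $a_w$ outside it. Their sum has expectation at most $\mu$. Dropping the quadratic terms inside $I$ changes $F$ by $O(\mu'^2)$ in expectation, both before and after the replacement. Once they are dropped, optimizing inside $I$ contributes $\sum_{v\in I}a_vf_z(v)$, where

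$$f_z(v)=\Bigl(\sum_{w\notin I}c_{vw}z_w-p\lambda_v\Bigr)_+ .$$

By symmetrization and contraction, the expected decrease caused by the replacement is at most

$$\mathbb E\sup_z\sum_{v\in I}(\mathbf 1_P(v)-p)f_z(v)\le2\sum_{w\notin I}a_w\,\mathbb E\Bigl|\sum_{v\in P\cap I}\xi_vc_{vw}\Bigr|\le2\sqrt{\mu'}\sum_{w\notin I}a_w .$$

Each block therefore costs $O(\mu^{4/3})$. ∎

**Lemma 3.** *With probability $1-o(1)$, the following hold for the samples of every rate $p$.*

- (S1) *Each vertex lies in $(1\pm\eta)Mp$ samples, and each pair lies in $(1\pm\eta)Mp^2$ samples.*
- (S2) *Let $v\in V$, and let $f:V\to[-1,1]$ vanish at $v$ and have at most $2k\Lambda/p$ nonzero values. At most $\gamma Mp$ samples $P\ni v$ have $|f(P)-pf(V)|>\eta k$.*
- (S3) *Let $Y\subseteq V$ carry weights with $\varepsilon\le|c_e|\le1$ and at most $2k\Lambda/p$ positive pairs at each vertex. Let $\lambda\in[0,n]^Y$ satisfy $c(S)\le\lambda(S)$ for all $S\subseteq Y$. One can delete vertices from the sets $P\cap Y$, at most $\gamma Mp|Y|$ in total, so that every subset $U$ of a remaining set satisfies*
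$$c(U)\le p\lambda(U)+2\eta k|U|.$$

*Proof.* Chernoff bounds give (S1), since $Mp^2=g^2$.

For (S2), round $f$ toward zero to multiples of $1/n$. This changes the deviation by at most $2$. By Chebyshev's inequality, a deviation above $\eta k-2$ has probability at most $\gamma/6$ when $k$ is large. The failure probability for one rounded function is thus at most $2^{-\gamma g^2/p}$. There are only $n^{O(k\Lambda/p)}$ rounded functions.

For (S3), round $c$ down to multiples of $1/n$ and $\lambda$ up to integers. Signs and the inequalities $c(S)\le\lambda(S)$ are preserved, and negative weights remain at most $-\varepsilon$. Call $U$ *bad* if $c(U)>p\lambda(U)+\eta k|U|$ for the rounded data. It suffices to destroy all bad sets, because rounding costs at most $2|U|$. Neighborhoods below refer to the positive graph on $Y$.

*Minimal bad sets are well connected.* Let $U$ be a minimal bad set. Removing one vertex shows that $c(v,U)>\eta k$ for each $v\in U$, so $|U|>\eta k$. Every bipartition of $U$ has positive total weight across it, since neither part is bad. Thus at least a fraction $\varepsilon/2$ of its crossing pairs are positive.

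Put $\tau=\varepsilon^2\eta k/8$ and fix $u\in U$. Let $U_1$ consist of $u$ and its neighbors in $U$, so that $|U_1|\ge\varepsilon|U|/2$. Obtain $U_{i+1}$ from $U_i$ by adding all vertices of $U$ with at least $\tau$ neighbors in $U_i$.

At least a fraction $\varepsilon/4$ of $U\setminus U_i$ has $\varepsilon|U_i|/4\ge\tau$ or more neighbors in $U_i$. Once $|U\setminus U_i|\le\varepsilon|U|/4$, every remaining vertex has at least $\varepsilon|U|/4\ge\tau$ neighbors in $U_i$. Hence $U_q=U$ for some $q$ depending only on $\varepsilon$.

*Localization.* Let $T_1(u)$ be the closed neighborhood of $u$ in $Y$. Obtain $T_{i+1}(u)$ from $T_i(u)$ by adding all vertices of $Y$ with at least $\tau/(6p)$ neighbors in $T_i(u)$. Counting edges gives $|T_{i+1}(u)|\le(1+12k\Lambda/\tau)|T_i(u)|$. Thus $p|T_q(u)|=O(k)$. Here and in the rest of this proof, implied constants depend on $\varepsilon$ and $\delta$ but not on $k$.

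Call $u$ *faulty* in a set $P'\subseteq Y$ containing it if one of the following holds.

- (a) For some $i<q$, a vertex of $P'\setminus T_{i+1}(u)$ has at least $\tau$ neighbors in $P'\cap T_i(u)$.
- (b) Some $U'\subseteq(P'\cap T_q(u))\setminus\{u\}$ satisfies $c(U')-p\lambda(U')>\eta^2k^2/2$, and $w\in T_q(v)$ for all $v,w\in U'$.

A set without faulty vertices contains no bad set. Indeed, let $U$ be a minimal bad subset of it. The absence of (a) gives $U_i\subseteq T_i(u)$ by induction, so $U\subseteq T_q(u)$ for every $u\in U$. Then $U'=U\setminus\{u\}$ satisfies (b), since $c(U')-p\lambda(U')>(\eta k-1)|U|$.

*Faulty vertices are rare.* Condition on $u\in P$. For $v\notin T_{i+1}(u)$, the expected number $\mu_v$ of sampled neighbors of $v$ in $T_i(u)$ is below $\tau/6$. Moreover, $\sum_vp\mu_v=O(k^2)$. So (a) has probability at most

$$\sum_{i<q}\sum_vp\,(\mathrm e\mu_v/\tau)\,2^{1-\tau}=O(k2^{-\tau}).$$

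By Lemma 2 and Markov's inequality, (b) has probability $O(k^{-1/3})$. For large $k$, these probabilities sum to at most $\gamma/2$.

*All instances at once.* Let $\phi(P)$ be the least number of deletions from $P\cap Y$ that leave no faulty vertex. Deleting vertices never creates a fault. Hence $\mathbb E\phi(P)\le\gamma p|Y|/2$, and one vertex affects $\phi$ by at most $1$. By bounded differences, $\sum_P\phi(P)>\gamma Mp|Y|$ has probability $\exp(-\Omega(g^2|Y|/p))$.

The function $\phi$ depends only on $Y$, its positive graph, $\lambda$, and the weights of pairs $vw$ with $w\in T_q(v)$. For each value of $|Y|$, these data have $n^{O(k|Y|/p)}$ possible values. A union bound finishes the proof. ∎

From now on, assume the conclusions of Lemmas 1 and 3.

## 5 Correctness

Fix a solution of $Q$. Until Section 5.5, assume that $\varepsilon\le|c_e|\le1$ for all $e$. Constants in $O(\cdot)$ are absolute in Sections 5.1–5.4.

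Let $G$ be the positive graph, identified with its incidence vector. Let $\mathcal K$ be a partition whose vector $x^{\mathcal K}$ minimizes the unweighted distance $\|x^{\mathcal K}-G\|_1$. Put

$$\Theta=\|x-G\|_1+\|x^{\mathcal K}-G\|_1 .$$

Our goal is to prove $c\cdot x\le\lambda(V)+O(\delta)\Theta$, with $\lambda$ as in (1).

### 5.1 Sparse Sets of Pairs

**Lemma 4.** *Let $K\in\mathcal K$. Let $W$ be a set of pairs meeting $K$, with at most $\delta|K|$ of them at any vertex. Then*
$$\sum_{e\in W}|x_e-x^{\mathcal K}_e|\le O(\delta)\sum_{e\cap K\ne\emptyset}|x_e-x_e^{\mathcal K}|+\frac{2|W|}b .$$

*Proof.* We may assume $W\neq\emptyset$, so that $|K|\ge5$. Define $f_v(w)=|x_{vw}-\mathbf 1_K(w)|$ for $v\in K$, and $f_v(w)=x_{vw}\mathbf 1_K(w)$ for $v\notin K$. Then $\sum_vf_v(V)$ is twice the sum on the right-hand side.

Let $uv\in W$ with $u\in K$. Suppose that a bucket $B$ on one of its lists meets $K$, and put $w=\min(K\cap B)$. By (5), $1-\ell^B_{uw}\le f_u(B)$.

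If $v\in K$, then (7) with $a=h(w)$ gives $\ell^B_{uw}+\ell^B_{vw}-1\le x_{uv}+2/b$. If $v\notin K$, average (6) with $a=h(w)$ over $h$. By (H) and (5), this gives $x_{uv}\le1-\ell^B_{uw}+x_{vw}+2/b$. In both cases,

$$|x_{uv}-x^{\mathcal K}_{uv}|\le f_u(B)+f_v(B)+2/b.\tag{8}$$

Let $i^*$ be the largest level with $5\cdot2^{i^*}\le|K|$. Assign each pair of $W$ to the largest level $i\le i^*$ at which fewer than $J/4$ of its list entries miss $K$. Level $0$ always qualifies, since its buckets equal $V$.

Let $t_i$ count the pairs at a vertex $u$ that are assigned to level $i$. For $i<i^*$, properties (B2) and (B3) at level $i+1$ give $20t_i/|\mathcal B_i|\le2\rho$. The degree assumption gives $20t_{i^*}/|\mathcal B_{i^*}|\le200\delta/R$.

For $e\ni u$, let $q_u(e)$ be the $(J/4)$-th largest value of $f_u(B)$ on the assigned list of $e$. For $e=uv$, some entry $B$ meets $K$ and satisfies both $f_u(B)\le q_u(e)$ and $f_v(B)\le q_v(e)$. This is because each of the three conditions excludes fewer than $J/4$ entries.

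For $\beta\ge0$, let $\mathcal F=\{B\in\mathcal B_i:f_u(B)>\beta\}$. The number of level-$i$ pairs at $u$ with $q_u(e)>\beta$ is at most $(\rho+20t_i/|\mathcal B_i|)|\mathcal F|$. This follows from (B3) if $|\mathcal F|\le|\mathcal B_i|/20$, and is trivial otherwise. Integrating over $\beta$, applying (B1), and summing over at most $g$ levels gives

$$\sum_{e\in W:\,e\ni u}q_u(e)\le2R\,(3\rho g+200\delta/R)\,f_u(V)=406\,\delta f_u(V).$$

Now sum (8) over $W$. ∎

### 5.2 Atoms

Let $\mathrm{err}(v)$ count the pairs at $v$ on which $G$ and $x^{\mathcal K}$ differ, so that $\mathrm{err}(V)\le2\Theta$. Call $K\in\mathcal K$ *quiet* if $\mathrm{err}(K)\le\delta^3|K|^2$. Its *atom* is

$$A=\{v\in K:\mathrm{err}(v)\le\delta|K|\},$$

and $|A|\ge(1-\delta^2)|K|$. Let $Z$ be the set of vertices in no atom. The *fringe* $F_A$ consists of the vertices of $Z$ with more than $\delta|A|$ neighbors in $A$.

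By optimality of $\mathcal K$, every vertex of a cluster $K$ has at least $(|K|-1)/2$ neighbors in $K$. Consequently $K\setminus A\subseteq F_A$ for quiet $K$, and $d_v\ge1$ on $Z$.

Each fringe vertex accounts for more than $\delta|A|$ of $\mathrm{err}(K)$. It does so at itself if it lies in $K$, and at its neighbors in $A$ otherwise. Thus $\delta|A||F_A|\le\mathrm{err}(K)$. Also, $d_v\le|K|+\mathrm{err}(v)$ for $v$ in any cluster $K$. These facts give

$$|F_A|\le2\delta^2|A|,\qquad \sum_A|F_A|^2\le4\delta\Theta,\qquad d(Z)\le4\Theta/\delta^3.\tag{9}$$

Call a pair *inner* if it lies inside an atom, and *outer* otherwise. Let $W$ consist of the negative inner pairs, the positive pairs between different atoms, and the positive pairs between an atom $A$ and $Z\setminus F_A$. On all of these, $G$ differs from $x^{\mathcal K}$, so $|W|\le\Theta$.

Reverse the signs of the weights on $W$. Call the resulting weights $c^\circ$ and their positive graph $G^\circ$. Every outer edge of $G^\circ$ has an endpoint in $Z$. For $X\subseteq V$, define

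$$\Psi(X)=\sum_{\text{outer }e\subseteq X}c^\circ_ex_e-\varepsilon\sum_{\text{inner }e\subseteq X}(1-x_e).$$

For $v\in Z$, let $\lambda'_v$ be the largest of $\lambda_v$ and the numbers $c(v,A)$ with $v\in F_A$. Then $0\le\lambda'_v\le d_v$.

**Lemma 5.** *It holds that $c\cdot x\le\lambda(V)+\Psi(V)-\lambda'(Z)+O(\delta)\Theta$.*

*Proof.* Assign each pair of $W$ to the quiet cluster whose atom it meets, taking the larger cluster if there are two. The pairs assigned to $K$ have maximum degree at most $\delta|K|$. Since $\|x-x^{\mathcal K}\|_1\le\Theta$, Lemma 4 gives $\sum_{e\in W}|x_e-x_e^{\mathcal K}|=O(\delta)\Theta$. Comparing terms pair by pair yields

$$c\cdot x\le\sum_Ac(A)+\Psi(V)+2\sum_{e\in W}|x_e-x^{\mathcal K}_e| .$$

Assign each $v$ with $\lambda'_v>\lambda_v$ to one atom attaining its maximum. Let $T_A\subseteq F_A$ be the set assigned to $A$. Applying (1) to $A\cup T_A$ gives

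$$c(A)+\lambda'(T_A)-\lambda(T_A)\le\lambda(A)+|F_A|^2.$$

Sum over the atoms and use (9). ∎

### 5.3 Separating Degree Scales

Put $\sigma_v=d_v$ for $v\in Z$, and $\sigma_v=|A|$ for $v$ in an atom $A$. In $G^\circ$, the vertex $v$ has at most $2\sigma_v$ edges, of which at most $\sigma_v$ are outer.

Let $\nu_v(P)$ be the sum of $x_{vw}$ over those $w\in P\setminus\{v\}$ that are not adjacent to $v$ in $G^\circ$. We have

$$\sum_v\nu_v(V)\le2\Theta,\qquad \sum_{\text{inner }e}(1-x_e)\le\Theta,\qquad \eta\,d(Z)\le4\delta\Theta.\tag{10}$$

**Lemma 6.** *There is a partition of $V$ into bands $X$ such that each atom lies in one band, $\sigma$ varies by a factor at most $\Lambda$ in each band, and $\Psi(V)\le\sum_X\Psi(X)+O(\delta)\Theta$.*

*Proof.* Call an outer edge $vw$ of $G^\circ$ *skew* if $\sigma_w>\sigma_v/\eta^2$. Its endpoint $w$ lies in $Z$, because a fringe vertex of $A$ has degree above $\delta|A|$.

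Apply (2) with the power of two $s\in[\eta\sigma_w,2\eta\sigma_w)$. It gives

$$x_{vw}\le t^s_{vw}+\eta\,\bigl(2+\nu_v(V)/\sigma_v\bigr).$$

The $t$-terms at $w$ sum to at most $2\eta d_w$. There are at most $d(Z)$ outer edges in all, and at most $\sigma_v$ at $v$. By (10), the sum of $x$ over skew edges is $O(\delta)\Theta$.

Group the vertices into layers by $\lfloor\log_{1/\eta^2}\sigma_v\rfloor$. Every other outer edge stays within a layer or joins consecutive layers. Form bands of $1/\eta$ consecutive layers. For some choice of offset, at most $\eta\,d(Z)$ of these edges cross between bands. All remaining terms of $\Psi$ between bands are nonpositive. ∎

### 5.4 One Band

Fix a band $X$. If $\min_X\sigma<k$, set $p=1$. Otherwise, choose the rate $p$ with $k\le p\min_X\sigma<2k$. Put $\Delta=\eta k$ if $p<1$, and $\Delta=0$ if $p=1$. For all $v\in X$,

$$1\le p\sigma_v\le2k\Lambda,\qquad \Delta\le\eta p\sigma_v .$$

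A vertex $v\in Z\cap X$ is in the fringe of at most $\Lambda/\delta$ atoms of $X$. Call $v$ *typical* for a sample $P\ni v$ if $|f(P)-pf(V)|\le\Delta$ for each of the following functions $f$:

- the indicator of the neighborhood of $v$ in $G$;
- $\mathbf 1_A$, $\mathbf 1_{F_A\setminus\{v\}}$, and $u\mapsto c_{vu}\mathbf 1_A(u)$, for each atom $A\subseteq X$ with $v\in F_A$.

By (S2) and the choice of $\gamma$, the vertex $v$ is atypical for at most $\eta Mp$ samples. If $p=1$, it is always typical.

Apply (S3) with $Y=Z\cap X$, making no deletions if $p=1$. For a sample $P$, let $P_1$ consist of the typical, undeleted vertices of $Z\cap X\cap P$, together with $A\cap P$ for every atom $A\subseteq X$ whose fringe contains such a vertex. For these atoms, typicality and (9) give

$$|F_A\cap P|\le p|F_A|+2\Delta\le\varepsilon|A\cap P|/4.\tag{11}$$

Typicality also shows that each vertex of $P_1$ has at most $D=3k\Lambda$ neighbors in $P$ in the graph $G^\circ$, and that

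$$|P_1|\le(1+D\Lambda/\delta)\,|Z\cap P_1|.\tag{12}$$

For $U\subseteq P_1$ and $v\in Z\cap X$, define

$$\psi(U)=\sum_{\text{outer }e\subseteq U}c^\circ_e-\frac\varepsilon2\sum_A|A\cap U|\,|(A\cap P)\setminus U|,$$

$$\mu_v=p\lambda'_v+3\Delta+p\sum_{A:\,v\in F_A}|F_A| .$$

**Lemma 7.** *Every $U\subseteq P_1$ satisfies $\psi(U)\le\mu(U\cap Z)$.*

*Proof.* We use induction on the number of atoms meeting $U$. If there are none, apply (S3), or (1) when $p=1$.

Otherwise, take an atom $A$ meeting $U$. Put $a=|A\cap P|$, $a'=|A\cap U|$, and $f=|F_A\cap U|$. By (11), $f\le\varepsilon a/4$.

Suppose that $a'\le a/2$. Removing $A$ from $U$ loses positive weight at most $a'f$. It also removes a penalty of at least $\varepsilon a'a/4$. Thus $\psi(U)\le\psi(U\setminus A)$, and induction applies.

Suppose that $a'>a/2$, and put $U_A=U\cap(A\cup F_A)$. Each vertex of $U\setminus U_A$ has total $c^\circ$-weight at most $f-\varepsilon a'\le0$ to $U_A$. Hence $\psi(U)\le\psi(U_A)+\psi(U\setminus U_A)$. Furthermore,

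$$\psi(U_A)\le\sum_{v\in U\cap F_A}\bigl(c(v,A\cap P)+f\bigr)+f(a-a')-\frac\varepsilon2a'(a-a').$$

The last two terms have nonpositive sum. By typicality and (11), each summand is at most $\mu_v$. Apply induction to $U\setminus U_A$. ∎

The next lemma transfers this bound from sets to the fractional solution.

**Lemma 8.** *For every sample $P$,*
$$\Psi(P_1)\le\sum_{v\in Z\cap P_1}(\mu_v+\eta)+2\eta\sum_{u\in P_1}\nu_u(P).$$

*Proof.* Put $L=2D/\eta$ and $\Gamma=(D+1)^L$. Balls of radius $L$ in $G^\circ[P_1]$ have at most $\Gamma$ vertices.

Fix $h\in\mathcal H$. Remove each $v\in Z\cap P_1$ on whose ball $h$ is not injective, and call the remaining set $P_2$. Each removal decreases $\Psi$ by at most $D$. By (H), the average decrease over $h$ is at most

$$(D\Gamma^2/b)\,|Z\cap P_1|.\tag{13}$$

By (3), $\Psi(P_2)=\sum_\alpha\Psi^\alpha$, where

$$\Psi^\alpha=\sum_{\text{outer }e\subseteq P_2}c^\circ_ey^\alpha_e-\varepsilon\sum_{\text{inner }uu'\subseteq P_2}\Bigl(\frac{y^\alpha_u+y^\alpha_{u'}}2-y^\alpha_{uu'}\Bigr).$$

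Every inner term contributes a nonpositive amount.

*Types with $|\alpha|>L$.* By (4), each $v\in Z\cap P_2$ satisfies $\sum_wy^\alpha_{vw}\ge Ly^\alpha_v$. Its neighbors in $G^\circ$ contribute at most $Dy^\alpha_v$, so its non-neighbors contribute at least $Dy_v^\alpha/\eta$. Since $\Psi^\alpha\le\sum_{v\in Z\cap P_2}Dy^\alpha_v$, these types together contribute at most $\eta\sum_{v\in P_1}\nu_v(P)$.

*Types with $|\alpha|\le L$.* Consider the subgraph of $G^\circ[P_2]$ induced by the vertices with colors in $\alpha$. Let $U$ be a component that contains some $v\in Z$. Every connected set of at most $L+1$ vertices containing $v$ has distinct colors. Therefore $|U|\le L$, and $h$ is injective on $U$.

For distinct $u,u'\in U$, constraints (3) and (4) give

$$0\le y^\alpha_u-y^\alpha_{uu'}\le\sum_{w\in P\setminus\{u,u'\}:\,h(w)=h(u')}y^\alpha_{uw}.$$

Let $\chi_U$ be the sum of the right-hand sides over all ordered pairs in $U$, and put $y_U=\min_{u\in U}y^\alpha_u$. Then $|y^\alpha_{uu'}-y_U|\le\chi_U$ for every pair in $U$.

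If $u\in A\cap U$ and $u'\in(A\cap P)\setminus U$, then $h(u')\notin\alpha$, since atoms are cliques of $G^\circ$. This inner pair contributes $-\varepsilon y^\alpha_u/2\le-\varepsilon y_U/2$ to $\Psi^\alpha$. Every positive term of $\Psi^\alpha$ lies inside one of the components under consideration. By Lemma 7,

$$\Psi^\alpha\le\sum_U\bigl(y_U\psi(U)+L^2\chi_U\bigr)\le\sum_{v\in Z\cap P_1}\mu_vy^\alpha_v+L^2\sum_U\chi_U .$$

Now sum over $\alpha$. By (3), the first terms total at most $\mu(Z\cap P_1)$. In the second terms, $u'$ always lies in the ball of $u$, which does not depend on $h$. Using (3) and then (H), their total has average over $h$ at most

$$\frac{2L^2\Gamma}b\sum_{u\in P_1}\bigl(D+\nu_u(P)\bigr).\tag{14}$$

The constants $D,L,\Gamma$ do not depend on $b$. By (12), for large $b$ the errors (13) and (14) total at most $\eta|Z\cap P_1|+\eta\sum_{u\in P_1}\nu_u(P)$. ∎

**Lemma 9.** *It holds that $\Psi(V)\le\lambda'(Z)+O(\delta)\Theta$.*

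*Proof.* For each band $X$, sum over its samples and divide by $Mp^2$. By (S1), the normalized sum of $\Psi(X\cap P)$ differs from $\Psi(X)$ by at most $\eta$ times the sum of the absolute values of the terms of $\Psi(X)$. By (10), these differences total $O(\delta)\Theta$ over all bands.

Passing from $X\cap P$ to $P_1$ loses at most the number of $G$-edges in $P$ at atypical or deleted vertices of $Z$. There is no loss if $p=1$. For $p<1$, we bound the two kinds separately.

- Summed over all samples containing $v$, its number of sampled neighbors is at most $(1+\eta)Mp^2d_v$. At least $(1-2\eta)Mp$ of these samples are typical, and each contains at least $(1-\eta)pd_v$ neighbors. The normalized loss from atypical samples is therefore $O(\eta)d_v$.
- By (S3), deleted typical vertices cause a normalized loss of at most $D\gamma|Z\cap X|/p\le\eta\,d(Z\cap X)$.

Finally, apply Lemma 8. We have

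$$(\mu_v+\eta)/p\le\lambda'_v+4\eta d_v+\sum_{A:\,v\in F_A}|F_A|.$$

By (S1) and $\lambda'_v\le d_v$, the normalized bounds from Lemma 8, summed over all bands, are at most

$$\lambda'(Z)+O(\eta)\,d(Z)+2\sum_A|F_A|^2+4\eta\sum_v\nu_v(V).$$

Now use (9), (10), and Lemma 6. ∎

### 5.5 Proof of Theorem 1

*Size.* Introduce auxiliary variables for the row sums in (2), the prefix sums in (5), and the quantities $\bar\ell_u(h,a)$. The size constraints then have $O(n^2g)$ nonzeros.

By (S1), $\sum_P|P|^2=O(n^2g^2)$ at each rate. Including all rates, colorings, and types gives $O_\varepsilon(n^2g^4)$ for the sample constraints.

By (B1), the constraints (5) and the definitions of $\bar\ell$ have total size $O_\varepsilon(n^2g^3)$. Constraints (6) and (7) have size $O(n^2gJ|\mathcal H|b)=O_\varepsilon(n^2g^5)$. All random choices can be made in polynomial time.

*LP bound.* First suppose that all $|c_e|\ge\varepsilon$. Lemmas 5 and 9, together with (1), give

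$$\mathrm{dis}_c(x)\ge\mathrm{SP}(c)-C\delta\Theta$$

for an absolute constant $C$. For $\pm1$ weights, the minimum number of disagreements is at most four times the standard LP bound (Charikar, Guruswami, and Wirth 2005). Applied to the signs of $c$, this yields

$$\varepsilon\Theta\le\mathrm{dis}_c(x)+4\,\mathrm{Tri}(c)\le\mathrm{dis}_c(x)+4\,\mathrm{SP}(c).$$

With $\delta\le\varepsilon^2/(5C)$, we obtain $\mathrm{dis}_c(x)\ge(1-\varepsilon)\,\mathrm{SP}(c)$.

For general $c$, replace each weight in $(0,\varepsilon)$ by $\varepsilon$ and each weight in $(-\varepsilon,0]$ by $-\varepsilon$. At every point of $[0,1]^E$, this does not decrease the disagreements, and it increases them by at most $\varepsilon$ per changed pair. Assertion 3 follows.

*Exactness.* Section 3.1 extends every partition to a solution of $Q$. Conversely, suppose that a 0-1 vector $x$ extends to a solution, and take $c=2x-\mathbf 1$. Then $\mathrm{dis}_c(x)=0$, so assertion 3 gives $\mathrm{Tri}(c)=0$. The only point of $[0,1]^E$ with no disagreements is $x$ itself. Hence $x$ satisfies all triangle inequalities and encodes a partition. ∎

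## 6 Conclusion

When weights are bounded away from zero, an exact CPP formulation can have nearly quadratic size and still retain almost all of the set-partitioning bound. This covers complete correlation clustering, and a corresponding guarantee holds for every consensus clustering instance.

The dependence on $\varepsilon$ rules out direct implementation, and we report no experiments. Theorem 1 also gives only an additive guarantee for instances with many small or zero weights, such as those from group technology. Obtaining a practical constant and a multiplicative guarantee for those bipartite instances are natural next steps.

## References

Alon, N.; Fernandez de la Vega, W.; Kannan, R.; and Karpinski, M. 2003. Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences* 67(2).

Alon, N.; Yuster, R.; and Zwick, U. 1995. Color-coding. *Journal of the ACM* 42(4).

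Bansal, N.; Blum, A.; and Chawla, S. 2004. Correlation clustering. *Machine Learning* 56(1–3).

Berg, J., and Järvisalo, M. 2017. Cost-optimal constrained correlation clustering via weighted partial maximum satisfiability. *Artificial Intelligence* 244.

Broder, A. Z. 1997. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*.

Cao, N.; Cohen-Addad, V.; Lee, E.; Li, S.; Newman, A.; and Vogl, L. 2024. Understanding the cluster linear program for correlation clustering. In *STOC '24*. Revised version: arXiv:2404.17509.

Cao, N., et al. 2025. Solving the correlation cluster LP in sublinear time. In *STOC '25*.

Charikar, M.; Guruswami, V.; and Wirth, A. 2005. Clustering with qualitative information. *Journal of Computer and System Sciences* 71(3).

Cohen-Addad, V.; Lee, E.; Li, S.; and Newman, A. 2023. Handling correlated rounding error via preclustering: A 1.73-approximation for correlation clustering. In *FOCS '23*.

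Cohen-Addad, V.; Lee, E.; and Newman, A. 2022. Correlation clustering with Sherali–Adams. In *FOCS '22*.

García-Soriano, D., and Schohn, A. 2026. Approximate dual separation for the cluster LP: A 1.387-approximation for correlation clustering. arXiv:2607.27829.

Goldreich, O.; Goldwasser, S.; and Ron, D. 1998. Property testing and its connection to learning and approximation. *Journal of the ACM* 45(4).

Grötschel, M., and Wakabayashi, Y. 1989. A cutting plane algorithm for a clustering problem. *Mathematical Programming* 45(1–3).

Kaibel, V.; Pashkovich, K.; and Theis, D. O. 2012. Symmetry matters for sizes of extended formulations. *SIAM Journal on Discrete Mathematics* 26(3).

Koshimura, M.; Watanabe, E.; Sakurai, Y.; and Yokoo, M. 2022. Concise integer linear programming formulation for clique partitioning problems. *Constraints* 27.

McDiarmid, C. 1998. Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*. Springer.

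Mehrotra, A., and Trick, M. A. 1998. Cliques and clustering: A combinatorial approach. *Operations Research Letters* 22(1).

Miyauchi, A.; Sonobe, T.; and Sukegawa, N. 2018. Exact clustering via integer programming and maximum satisfiability. In *AAAI '18*.

Shalev-Shwartz, S., and Ben-David, S. 2014. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press.

Shihab, I. F.; Akter, S.; and Sharma, A. 2026. On the sparsifiability of correlation clustering: Approximation guarantees under edge sampling. arXiv:2602.13684.

Sukegawa, N. 2026. On the redundancy of transitivity constraints in the clique partitioning problem. arXiv:2605.01481.

Veldt, N. 2022. Correlation clustering via strong triadic closure labeling: Fast approximation algorithms and practical lower bounds. In *ICML '22*.
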